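# On Robustness of Community Detection below the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection is a basic unsupervised learning problem on networks. When a stochastic block model on $n$ nodes has more than $\sqrt n$ communities, they can be recovered efficiently far below the Kesten–Stigum threshold, down to a threshold proposed by Chin, Mossel, Sohn and Wein. The known algorithms in this regime count small subgraphs and have no guarantee under corruption, while the known robust algorithms stop at the Kesten–Stigum threshold. We give a robust algorithm that reaches the lower threshold. If an adversary rewires any $m$ nodes, it misclassifies $O(m)$ nodes, with an absolute constant that does not depend on the number of communities. This is optimal up to the constant, and gives exact recovery when $m=0$. The algorithm runs in polynomial time when the signal exceeds the threshold by a factor $n^\delta$, for any fixed $\delta>0$. A factor $O(\log^2 n)$ suffices in quasi-polynomial time, and in polynomial time when the edge density is $n^{-\beta}$ for a fixed rational $\beta\in(0,1)$.

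## 1 Introduction

Grouping the nodes of a network into communities is a common task in statistics and machine learning. Its standard model is the stochastic block model [13]. There are $k$ hidden communities of size about $s=n/k$. Two nodes are joined with probability $p$ if they share a community and with probability $q<p$ otherwise. We write $\rho=q+(p-q)/k$ for the edge density.

For small $k$, efficient recovery is conjectured [8] to require that $p-q$ exceed the Kesten–Stigum (KS) threshold
$$\lambda_{\rm KS}=\sqrt{n\rho}\,/s .$$
Chin, Mossel, Sohn and Wein [7] showed that this prediction fails in sparse graphs when $k\gg\sqrt n$. They proposed that the threshold is then, up to logarithmic factors,
$$\lambda_*=\rho^{\,1-\log_n k}=(n\rho)^{1/2-\log_n k}\,\lambda_{\rm KS}.$$
Carpentier, Giraud and Verzelen proved that low-degree polynomials fail below $\lambda_*$ when $k\ge\sqrt n$ [5], and that counting suitable motifs succeeds above it [5, 6]. The gap between the two thresholds can be large. For $k=n^{3/4}$ and $\rho=n^{-1/2}$ we have $\lambda_{\rm KS}=1$ and $\lambda_*=n^{-1/8}$.

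A separate literature asks for algorithms that survive corruption of the graph. Cai and Li [4] analyze a semidefinite program (SDP) with arbitrary outlier nodes, and corrupted edges are treated in [15, 16]. Under node corruptions, Liu and Moitra [14] obtain minimax rates, and Ding, d'Orsi, Hua and Steurer [9] reach the KS threshold for two communities. See [10, 12] for recent developments. To our knowledge, every polynomial-time guarantee under node corruptions needs a signal at or above $\lambda_{\rm KS}$.

Two other works supply techniques that we use. Bhaskara et al. [3] search for dense subgraphs in worst-case graphs by alternately intersecting and expanding neighborhoods, and $\lambda_*$ coincides with their log-density threshold. For kernel clustering, Yan and Sarkar [17] use the row-sum constraint in the SDP of Amini and Levina [1] to bound the effect of each outlier.

Below the KS threshold, robustness faces a specific obstacle. The spectral norm of the noise exceeds that of the signal, so the usual certificates are unavailable. Motif counts do see the signal, but a single outlier can take part in a huge number of motifs. Moreover, a small constant fraction of the nodes is polynomially larger than a whole community.

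We show that outliers nevertheless leave the exponent of the threshold unchanged. Our algorithm tolerates a constant fraction of adversarial nodes and makes $O(1)$ errors per corrupted node. It packs subgraphs that are too dense to consist of noise, subject to a capacity at every node. The packing removes almost all edges between communities and gives each outlier only a constant times the weight of an ordinary node. An SDP on the packed graph, alternated with a capacity-limited vote, then recovers the communities.

Section 2 describes the model and the algorithm. Section 3 states the results and Section 4 proves the theorems. The remaining proofs are in the appendix.

## 2 Problem Setup

The node set $V=[n]$ is partitioned into $k\ge2$ communities, each of size in $[0.99s,1.01s]$, where $s=n/k$. This holds with high probability for independent uniform labels once $s$ exceeds a large multiple of $\log n$. The clean graph $G^\circ$ has independent edges, with probability $p$ inside communities and $q<p$ between them. We call these edges *internal* and *background* respectively. Let $B$ be the graph of background edges, and put $d=ps$.

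We observe an *$m$-corruption* $G$ of $G^\circ$. An adversary who sees $G^\circ$ and the communities may:

1. choose at most $m$ nodes, the *outliers*, and rewrite all pairs that contain one;
2. insert or delete at most $md$ further edges, which we call *flips*;
3. delete any number of background edges.

The other nodes are *inliers*. If only the first operation is used, we speak of a *node corruption*.

**Assumption 1.** There are integers $1\le a<t$ such that, with $\beta=a/t$,$$q\le n^{-\beta},\qquad p\ge c_0\,s^{-\beta}\log^2 n .$$

Here $c_0$ is a large absolute constant. The algorithm knows $k,p,a,t$, but not $m$. It also uses an absolute constant $\eta\in(0,0.01]$, which is fixed in Section 4.3, and $c_0$ is chosen large in terms of $\eta$. Put
$$Q=n^\beta,\qquad L=\lceil 32\eta^{-1}\log n\rceil .$$
Assumption 1 implies
$$d\ \ge\ c_0\,s^{1-\beta}\log^2n\ \ge\ c_0\max\{1,s/Q\}\log^2 n. \tag{1}$$

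Let $\mathcal P$ be a family of disjoint subsets of $V$, called *parts*. Given a one-to-one partial matching of parts to communities, a node is *correct* if it lies in the part matched to its community. Outliers keep their original community. We write ${\rm err}_U(\mathcal P)$ for the least number of incorrect nodes in $U$ over all matchings, and ${\rm err}={\rm err}_V$. The family is *admissible* if all its parts have size in $[0.9s,1.1s]$.

Constants in $O(\cdot)$ are absolute. In error bounds they do not depend on $\eta$, $t$ or $k$. The adjacency matrices of $G$ and $G^\circ$ are $A$ and $A^\circ$. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\|\cdot\|$ for the operator norm. For a graph $R$, let $e_R(S,T)$ count the ordered pairs $(u,v)\in S\times T$ with $uv\in R$. Define
$$\mu(S,T)=\max\{|S|,\ |T|,\ |S||T|/Q\}.$$
A pair of nonempty sets $(S,T)$ is a *witness* in $R$ if $e_R(S,T)\ge L\,\mu(S,T)$.

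### 2.1 Three procedures

**Searching for a witness.** Let $R$ be a graph on $V$, with neighborhoods $N(\cdot)$. We use two tests.

*Peel$(S)$*, for $|S|\le Q$. Form the bipartite graph of $R$ between a copy of $S$ and a copy of $V$. Repeatedly delete a vertex of degree less than $L$. If a nonempty pair $(S',T')$ remains, report it. It is a witness, because all its degrees are at least $L$ and $|S'|\le Q$. If nothing remains, the deletion order shows that
$$e_R(S',T')\le L(|S'|+|T'|)\qquad\text{for all }S'\subseteq S,\ T'\subseteq V. \tag{2}$$

*Heavy$(S,x)$*, for $|S|\le n^x$ and $x>\beta$. Compute $T=\{v:|N(v)\cap S|\ge Ln^{x-\beta}\}$. If $|T|>Q$, report $(S,T)$. It is a witness, because $e_R(S,T)\ge Ln^x|T|/Q\ge L\mu(S,T)$. If $|T|\le Q$, run Peel$(T)$.

Put $x_0=1$. Let $x_{j+1}=x_j-\beta$ if $x_j>\beta$, and $x_{j+1}=x_j+1-\beta$ otherwise. Then $x_j\in(0,1]$ and $x_j\equiv-j\beta \pmod 1$, so $x_t=1$.

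> **Algorithm 1: Search$(R)$.** Stop as soon as a test reports a witness.
> 1. Run Heavy$(V,1)$ and delete, in a working copy of $R$, all edges touching its set $T$. All degrees are now below $Ln^{1-\beta}$.
> 2. Set $\mathcal S_0=\{V\}$. For $j=0,\dots,t-1$ and each $S\in\mathcal S_j$:
>    - If $x_j>\beta$, run Heavy$(S,x_j)$ and form $S\cap N(v)$ for every $v$ outside its set $T$.
>    - If $x_j\le\beta$, run Peel$(S)$ and form $N(S)$.
>    - Each set formed has size at most $Ln^{x_{j+1}}$. Split it into at most $2L$ pieces of size at most $n^{x_{j+1}}$, and add them to $\mathcal S_{j+1}$.

**Packing and semidefinite relaxation.** For a set $W$, let
$$\mathcal X_W=\{X\in\mathbb R^{W\times W}:X\succeq0,\ X\ge0,\ {\rm diag}(X)=\mathbf 1,\ X\mathbf 1\le1.01s\,\mathbf 1\}.$$
For $X\in\mathcal X_W$, write $X_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$, and put $\mathsf B(i,r)=\{j:\|v_i-v_j\|\le r\}$. The procedure *Round$(X)$* repeats the following step while it can. It finds $i$ such that $\mathsf B(i,0.1)$ contains at least $0.9s$ unassigned nodes, and makes the unassigned nodes of $\mathsf B(i,0.3)$ a new part.

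We maintain edge weights $H_e\in[0,1]$, also viewed as a symmetric matrix. The *load* of a node is the total weight of its edges. A node is *saturated* if its load is $3d$.

> **Algorithm 2: Coarse$(W)$.**
> 1. Set $H=0$.
> 2. Let $R$ consist of the edges of $G[W]$ with $H_e<1$ and no saturated endpoint. Run Search$(R)$, and go to step 4 if it reports nothing.
> 3. Given the witness $(S,T)$, let $F$ be the set of edges of $R$ with one end in $S$ and the other in $T$. Raise all weights on $F$ at a common rate, until an edge of $F$ reaches weight $1$ or a new node is saturated. Return to step 2.
> 4. Let $\hat X$ maximize $\langle H,X\rangle$ over $\mathcal X_W$. Return Round$(\hat X)$.

Each pass through step 3 removes an edge from $R$, so there are at most $n^2$ passes. As is customary, we treat SDPs as solved exactly. An additive error $\eta d$ in the objective would only change constants.

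**Voting with capacities.** The procedure *Vote$(\mathcal P)$* takes parts $P_1,P_2,\dots$ and processes every node $v\in V$ once. A node is *full* once it has been charged $\lceil2d\rceil$ times. If $v$ has at least $\lceil0.6d\rceil$ non-full $G$-neighbors in some $P_c$, then $v$ *joins* one such $c$ and charges exactly $\lceil0.6d\rceil$ of those neighbors. The set of nodes that join $c$ is the *successor* of $P_c$. The output consists of the successors with size in $[0.9s,1.1s]$.

> **Algorithm 3: Robust recovery.**
> 1. Start with the empty family $\mathcal P$.
> 2. Repeat $\lceil\log_2n\rceil+1$ times. Compute $\mathcal P'={\rm Vote}(\mathcal P)$ and $\mathcal P''={\rm Vote}(\mathcal P')$. Let $W$ be the set of nodes not covered by $\mathcal P''$, and replace $\mathcal P$ by $\mathcal P''\cup{\rm Coarse}(W)$.
> 3. If there are more than $k$ parts, keep any $k$ of them. Assign the uncovered nodes arbitrarily.

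## 3 Main results

Our main result is Theorem 3, which bounds the error of Algorithm 3 by $O(m)$. We reach it in four stages. We first record the properties of the clean graph that we need, after which the analysis is deterministic. We then show that Search succeeds in any graph with a small dense subgraph. This gives an approximate guarantee for Coarse. Finally, voting removes the part of the error that is not due to the adversary.

**Lemma 1.** Under Assumption 1, the following event $\mathcal E$ has probability at least $1-1/n$.

- **(E1)** Every community $C$ satisfies $\|A^\circ_{C\times C}-pJ\|\le\eta d$. Every node has between $0.98d$ and $1.02d$ internal edges.
- **(E2)** For all $S,T\subseteq V$, $\ e_B(S,T)\le16\,\mu(S,T)\log n$.
- **(E3)** Every node has at most $\eta d$ background edges to any one community.

By (E2), background edges form a small fraction of any witness, however it was found. The next theorem shows that witnesses can be found. It adapts the caterpillar argument of [3] to the normalization $\mu$, and assumes nothing about the rest of the graph.

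**Theorem 1.** Let $R$ be any graph on $V$. If some set $K_0$ of at most $2s$ nodes has $e_R(K_0,K_0)\ge48L^2s^{2-\beta}$, then Search$(R)$ reports a witness. The running time is $n^{O(t)}$.

Rounding only needs the entries of $X$ inside communities to be large.

**Lemma 2.** Let $X\in\mathcal X_W$, let $U$ be a union of communities, and let $I\subseteq W\cap U$. Put
$$\Phi=\sum_C\ \sum_{i,j\in C\cap I}(1-X_{ij}),$$
where $C$ ranges over communities. Then Round$(X)$ is admissible, and ${\rm err}_U({\rm Round}(X))=O(|U\setminus I|+\Phi/s)$.

**Theorem 2.** Suppose that Assumption 1 and $\mathcal E$ hold. For every $m$-corruption, every $W\subseteq V$ and every union of communities $U$,
$${\rm err}_U({\rm Coarse}(W))=O\big(m+|W\triangle U|+\eta|U|\big).$$

The last term scales with $|U|$ and not with $n$, which allows us to iterate. Call a part *strong* if it contains at least $0.8s$ nodes of one community. In an admissible family, strong parts correspond one-to-one to their communities.

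**Lemma 3.** Suppose that Assumption 1 and $\mathcal E$ hold. Let $\mathcal P$ be admissible, and put $e={\rm err}(\mathcal P)$ and $u=m+\eta e$. Let $U$ be the union of the communities with no strong part. Then $|U|\le6e$, and:

1. All but $O(u)$ nodes of $V\setminus U$ lie in a part of Vote$(\mathcal P)$ that succeeds the strong part of their own community.
2. The successors of strong parts contain, in total, $O(u)$ nodes from other communities.
3. Vote$(\mathcal P)$ has $O(u/s)$ parts that are not strong.

**Theorem 3 (main result).** There are absolute constants $c_0$ and $c$ for which the following holds under Assumption 1. With probability at least $1-1/n$, simultaneously for all integers $m\ge0$ and all $m$-corruptions of $G^\circ$, Algorithm 3 misclassifies at most $cm$ nodes. It is deterministic and runs in time $n^{O(t)}$.

**Corollary 1.** Suppose that $n\rho\ge1$. The error bound of Theorem 3 is achieved in each of the following cases.

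1. In time $n^{O(1/\delta)}$, if $p-q\ge n^\delta\lambda_*$ for a fixed $\delta\in(0,1)$ and $n$ is large.
2. In time $n^{O(\log n)}$, if $p-q\ge3c_0\lambda_*\log^2n$.
3. In polynomial time, if $p-q\ge c_0\lambda_*\log^2n$ and $\rho=n^{-\beta}$ for a fixed rational $\beta\in(0,1)$.

**Remark 1.** The constant $c$ does not depend on $\delta$. Approaching the threshold costs running time, but does not reduce the fraction of outliers that can be tolerated. For example, take $k=n^{3/4}$, $q=n^{-1/2}$ and $p=c_0n^{-1/8}\log^2n$. A node has order $n^{1/8}\log^2n$ neighbors in its community and about $\sqrt n$ outside it. Corrupting an $\varepsilon$ fraction of the nodes still causes only an $O(\varepsilon)$ fraction of errors.

**Remark 2.** The error bound is optimal up to the constant. With independent uniform labels and $m\le n/4$, there is a node corruption under which every estimator has expected error at least $m/5$ (Appendix E). The optimality of $\lambda_*$ for $k\ge\sqrt n$ is conjectural. It is supported by the low-degree lower bound of [5], which holds without any corruption.

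For $k<\sqrt n$, the smaller threshold is $\lambda_{\rm KS}$. A short SDP argument covers this case, and we include it for completeness. Consider
$$\max\ \langle J,X\rangle\quad\text{subject to}\quad X\in\mathcal X_V,\quad\|(A-pJ)\circ X\|\le\theta, \tag{3}$$
where $\theta$ is a sufficiently large absolute constant times $\sqrt{n\rho}$.

**Theorem 4.** Suppose that $n\rho\ge\log n$. With probability at least $1-1/n$, for every $m$ and every node corruption with $m$ outliers, any solution $\hat X$ of (3) satisfies
$${\rm err}({\rm Round}(\hat X))=O\Big(m+\frac{n\lambda_{\rm KS}}{p-q}\Big).$$

Thus, for every $k$ and $n\rho\ge\log n$, an $\varepsilon$ fraction of outliers permits an error fraction $O(\varepsilon)+o(1)$ in polynomial time whenever $p-q\ge n^\delta\min\{\lambda_*,\lambda_{\rm KS}\}$.

## 4 Proof of the main results

### 4.1 Proof of Theorem 1

Each set in $\mathcal S_j$ produces at most $n^2$ nonempty sets in $\mathcal S_{j+1}$, which gives the running time. A witness in the working copy is also a witness in $R$. Suppose that no test reports one.

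By (2), step 1 reduces $e_R(K_0,K_0)$ by at most $2e_R(T\cap K_0,K_0)\le8Ls$. From now on, $R$ denotes the working copy. Put $D=10L^2s^{1-\beta}$. The graph $R[K_0]$ still has at least $20L^2s^{2-\beta}\ge D|K_0|$ edges. Hence it has a nonempty induced subgraph $R[K]$ of minimum degree at least $D$. With $\sigma=|K|\le2s$, we have
$$D\ge5L^2\sigma^{1-\beta}.$$

We claim that if $S\in\mathcal S_j$ has $|S\cap K|\ge\sigma^{x_j}$, then some $S'\in\mathcal S_{j+1}$ has $|S'\cap K|\ge\frac54\sigma^{x_{j+1}}$. The hypothesis holds for $S=V$ and $j=0$. Since $x_t=1$, the claim leads to a set containing more than $\sigma$ nodes of $K$, which is a contradiction.

To prove the claim, write $K'=S\cap K$, so that $e_R(K',K)\ge D|K'|$.

*Case $x_j>\beta$.* Let $T$ be the set computed by Heavy$(S,x_j)$. Since Peel$(T)$ reported nothing,
$$e_R(T\cap K,K')\le2L\sigma\le\tfrac12D|K'|.$$
The last inequality uses $D|K'|\ge5L^2\sigma^{1-\beta+x_j}\ge5L^2\sigma$. So some $v\in K\setminus T$ satisfies
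$$|S\cap N(v)\cap K|\ \ge\ \frac{D|K'|}{2\sigma}\ \ge\ \tfrac52L^2\sigma^{x_{j+1}}.$$

*Case $x_j\le\beta$.* Since Peel$(S)$ reported nothing,
$$D|K'|\le e_R(K',N(S)\cap K)\le L\big(|K'|+|N(S)\cap K|\big).$$
As $D\ge2L$, this gives
$$|N(S)\cap K|\ \ge\ \frac{D|K'|}{2L}\ \ge\ \tfrac52L\sigma^{x_{j+1}}.$$

In both cases the algorithm forms a set with at least $\frac52L\sigma^{x_{j+1}}$ nodes of $K$. One of its at most $2L$ pieces is the required $S'$. ∎

### 4.2 Proof of Theorem 2

Put $b=m+|W\triangle U|$ and $h=b+\eta|U|$. Let $I$ be the set of inliers in $W\cap U$. Then $|W\setminus I|\le b$ and $|U\setminus I|\le b$. Let $E_0$ be the set of internal edges of $G^\circ$ with both ends in $I$. Below, $H$ denotes the final weights, with $H_e=0$ for $e\notin G[W]$.

**Little weight lies outside $E_0$.** Consider a set $F$ in step 3, with witness $(S,T)$. It has at least $e_R(S,T)/2\ge L\mu(S,T)/2$ edges. By (E2), at most $16\mu(S,T)\log n\le\eta|F|$ of them are background edges. So background edges carry at most an $\eta$ fraction of each increment of $H$.

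The total weight is at most $1.5d|W|$, because loads are at most $3d$. An edge of $G[W]$ outside $E_0$ touches $W\setminus I$, or was inserted by a flip, or is a background edge. Therefore
$$\omega:=\sum_{e\notin E_0}H_e\ \le\ 3db+dm+1.5\eta d|W|\ =\ O(dh). \tag{4}$$

**Little weight is missing from $E_0$.** By (E1), a saturated node of $I$ receives load at least $3d-1.02d>d$ from edges outside $E_0$. So $I$ has at most $2\omega/d$ saturated nodes.

The last call to Search reported nothing. By Theorem 1 and (1), the final graph $R$ satisfies
$$e_R(C,C)<48L^2s^{2-\beta}\le\eta ds$$
for every community $C$, provided $c_0$ is large enough. An edge of $E_0$ with $H_e<1$ was deleted by a flip, or has a saturated endpoint, or belongs to this $R$. Hence
$$\sum_{e\in E_0}(1-H_e)\ \le\ dm+1.02d\cdot\frac{2\omega}d+\frac{|U|}{0.99s}\,\eta ds\ =\ O(dh). \tag{5}$$

**The SDP solution is close to one inside communities.** Let $X^*$ have an all-ones block on each set $C\cap I$, ones on the diagonal, and zeros elsewhere. Then $X^*\in\mathcal X_W$. The entries of $\hat X$ lie in $[0,1]$, so optimality gives
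$$\sum_{e\in E_0}H_e\ \le\ \tfrac12\langle H,X^*\rangle\ \le\ \tfrac12\langle H,\hat X\rangle\ \le\ \sum_{e\in E_0}H_e\hat X_e+\omega .$$
Together with (4) and (5), this yields
$$\sum_{e\in E_0}(1-\hat X_e)\ \le\ \omega+\sum_{e\in E_0}(1-H_e)\ =\ O(dh).$$

On the block $C\cap I$, both $J$ and $\hat X$ are positive semidefinite with trace $|C\cap I|$. By (E1), the inner product of $A^\circ-pJ$ and $J-\hat X$ on this block is at most $2\eta d|C\cap I|$ in absolute value. Summing over communities,
$$p\,\Phi\ \le\ 2\sum_{e\in E_0}(1-\hat X_e)+2\eta d|U|\ =\ O(dh),$$
where $\Phi$ is the quantity in Lemma 2 for $\hat X$. Since $d=ps$, we get $\Phi/s=O(h)$, and Lemma 2 completes the proof. ∎

### 4.3 Proof of Theorem 3

We work on $\mathcal E$. All families produced in step 2 of Algorithm 3 are admissible. Consider one round, and put $e={\rm err}(\mathcal P)$ and $u=m+\eta e$.

By Lemma 3, ${\rm err}(\mathcal P')\le6e+O(u)=O(m+e)$, and $\mathcal P'$ has $O(u/s)$ parts that are not strong. Now apply Lemma 3 to $\mathcal P'$, noting that $m+\eta\,{\rm err}(\mathcal P')=O(u)$. Let $U$ be the union of the communities with no strong part in $\mathcal P'$. Then $|U|=O(m+e)$.

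Match the successor of each strong part of $\mathcal P'$ to the community of that part. All but $O(u)$ nodes outside $U$ are then correct in $\mathcal P''$. In particular, $|W\setminus U|=O(u)$.

A node of $U\setminus W$ lies in a part of $\mathcal P''$. The successors of strong parts contain $O(u)$ such nodes. There are $O(u/s)$ other parts, each of size at most $1.1s$. So $|U\setminus W|=O(u)$ as well.

Theorem 2 now gives ${\rm err}_U({\rm Coarse}(W))=O(u+\eta|U|)=O(u)$. Combining the two matchings,
$${\rm err}\big(\mathcal P''\cup{\rm Coarse}(W)\big)\ \le\ c_1(m+\eta e),$$
where $c_1$ is absolute and does not depend on $\eta$.

Fix $\eta=\min\{0.01,1/(2c_1)\}$. The initial error is $n$, so the error after the last round satisfies $e\le2c_1m+\frac12$. Since $e$ and $m$ are integers, $e\le(2c_1+1)m$.

Every unmatched part consists of at least $0.9s$ incorrect nodes. Step 3 therefore discards at most $e/(0.9s)$ parts, which adds at most $2e$ errors. The algorithm calls Search $O(n^2\log n)$ times, and its other steps take polynomial time. ∎

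### 4.4 Proof of Theorem 4

Let $\bar A_{ij}=p$ if $i$ and $j$ share a community, including when $i=j$, and $\bar A_{ij}=q$ otherwise. All expected degrees are $O(n\rho)$. By (6) in Appendix A, $\|A^\circ-\bar A\|\le\theta$ with probability at least $1-1/n$.

Let $I$ be the set of inliers, and define $X^*$ as in Section 4.2. The matrix $(A-pJ)\circ X^*$ is block diagonal, and its blocks are principal submatrices of $A^\circ-\bar A$. So $X^*$ is feasible for (3).

Let $E$, $Y$ and $M$ be the restrictions to $I\times I$ of $A^\circ-\bar A$, $\hat X$ and $(A-pJ)\circ\hat X$. Let $Z$ be the same-community indicator matrix on $I$. On $I\times I$ we have $A-pJ=E-(p-q)(J-Z)$. Hence
$$(p-q)\langle J-Z,Y\rangle=\langle E,Y\rangle-\langle E,Y\circ Z\rangle-\langle M,J\rangle+\langle M,Z\rangle\le4n\theta .$$
The inequality holds because $Y$, $Y\circ Z$, $J$ and $Z$ are positive semidefinite with trace at most $n$.

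As in [17], the row-sum constraint bounds the entries of $\hat X$ in outlier rows and columns, here by a total of $2.02sm$. Since $\langle J,\hat X\rangle\ge\langle J,X^*\rangle$,
$$\Phi=\langle Z,J-Y\rangle\ \le\ \frac{4n\theta}{p-q}+2.02sm .$$
Apply Lemma 2 with $U=W=V$. ∎

## 5 Conclusion

Recovery below the Kesten–Stigum threshold survives a constant fraction of adversarial nodes. Down to the conjectured computational threshold, up to the factors in Corollary 1, each corrupted node causes only a constant number of errors, whatever the number of communities.

Three questions remain open. Because of the factor $\log^2n$, our result does not cover the bounded-degree regime of [7]. We have not determined the largest fraction of outliers that can be tolerated. Finally, our adversary may delete background edges freely but may not insert internal edges freely, so the fully monotone semirandom model is not covered.

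## References

[1] A. Amini and E. Levina. On semidefinite relaxations for the block model. *Annals of Statistics*, 2018.

[2] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

[3] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

[4] T. T. Cai and X. Li. Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Annals of Statistics*, 2015.

[5] A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv preprint, 2025.

[6] A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities (II). arXiv preprint, 2025.

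[7] B. Chin, E. Mossel, Y. Sohn and A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025.

[8] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Physical Review E*, 2011.

[9] J. Ding, T. d'Orsi, Y. Hua and D. Steurer. Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. *COLT*, 2023.

[10] J. Ding, Y. Hua, K. Lindberg, D. Steurer and A. Storozhenko. Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv preprint, 2025.

[11] C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.

[12] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

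[13] P. Holland, K. Laskey and S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 1983.

[14] A. Liu and A. Moitra. Minimax rates for robust community detection. *FOCS*, 2022.

[15] K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Learning communities in the presence of errors. *COLT*, 2016.

[16] S. Mohanty, P. Raghavendra and D. Wu. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.

[17] B. Yan and P. Sarkar. On robustness of kernel clustering. *NIPS*, 2016.

# Appendix

## A Proof of Lemma 1

We use two standard bounds. First, let $M$ be a symmetric matrix of order at most $n$. Suppose that its entries on and above the diagonal are independent, centered and bounded by $1$, and that the variances in each row sum to at most $\nu$. By [2, Corollary 3.12 and Remark 3.13],
$$\|M\|=O\big(\sqrt\nu+\sqrt{\log n}\big)\quad\text{with probability at least }1-n^{-4}. \tag{6}$$
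Second, a sum $Y$ of independent Bernoulli variables has $\mathbb E\exp(Y)\le\exp(2\mathbb EY)$. So
$$\mathbb P(Y\ge2\mathbb EY+x)\le\exp(-x). \tag{7}$$

**(E1).** By (6) and (1), $\|A^\circ_{C\times C}-pJ\|=O(\sqrt d)\le\eta d$. The expected internal degree of a node lies in $[0.985d,1.01d]$. By Chernoff's inequality and (1), the degree lies in $[0.98d,1.02d]$ except with probability $n^{-4}$.

**(E2).** Fix nonempty $S$ and $T$. Let $Y$ count the background edges with one end in $S$ and the other in $T$. Then $e_B(S,T)\le2Y$ and $\mathbb EY\le|S||T|/Q$. By (7), except with probability $n^{-3(|S|+|T|)}$,
$$e_B(S,T)\le4|S||T|/Q+6(|S|+|T|)\log n\le16\mu(S,T)\log n .$$
The failure probability over all pairs is at most $\sum_{i,j\ge1}n^{-2(i+j)}\le2n^{-4}$.

**(E3).** By (7), a given node has at most $2.02s/Q+4\log n$ background edges to a given community, except with probability $n^{-4}$. By (1), this number is at most $\eta d$.

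A union bound over nodes and communities finishes the proof. ∎

## B Proof of Lemma 2

If $j\in\mathsf B(i,r)$, then $X_{ij}\ge1-r^2/2$. Nonnegativity and the row-sum constraint give
$$|\mathsf B(i,0.3)|\le1.1s,\qquad|\mathsf B(i,0.5)|\le1.2s .$$
In particular, the output is admissible.

Fix a community $C\subseteq U$, and let $\Phi_C$ be its contribution to $\Phi$. If $|C\cap I|<0.95s$, we give up on $C$, at a cost of $|C|=O(|C\setminus I|)$ nodes.

Otherwise, by averaging, some $z\in C\cap I$ satisfies
$$\sum_{j\in C\cap I}\|v_z-v_j\|^2\le\frac{2\Phi_C}{0.95s}.$$
So $O(\Phi_C/s)$ nodes of $C\cap I$ lie outside $\mathsf B(z,0.1)$. If there are more than $0.05s$ of them, we again give up on $C$, at a cost of $O(\Phi_C/s)$ nodes. In the remaining case, call $C\cap I\cap\mathsf B(z,0.1)$ the *core* of $C$. It has at least $0.9s$ nodes and diameter at most $0.2$.

All but $O(|U\setminus I|+\Phi/s)$ nodes of $U$ lie in cores. It suffices to show that each core is contained in a part of its own.

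Round cannot stop while a core is wholly unassigned. Consider the first part that meets a given core, and let $i$ be its center. The core then lies in $\mathsf B(i,0.5)$. Both the core and $\mathsf B(i,0.1)$ have at least $0.9s$ nodes, so they intersect. Hence the whole core lies in $\mathsf B(i,0.3)$ and enters this part. A part has at most $1.1s$ nodes, so it cannot contain two cores. ∎

## C Proof of Lemma 3

Refinement by neighbor votes is standard [11]. Here the capacities limit how often an outlier can vote. By (E1), subsets $S,T$ of one community satisfy
$$e_{G^\circ}(S,T)\le p|S||T|+\eta d(|S|+|T|). \tag{8}$$

Fix a matching that attains $e$. A community with no strong part has at least $0.19s$ incorrect nodes, so $|U|\le6e$.

Let $C(c)$ be the community with more than $0.55s$ nodes in $P_c$, and put $C(c)=\emptyset$ if there is none. It is unique, and no community plays this role for two parts. Put $D_c=P_c\setminus C(c)$.

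If $C(c)\ne\emptyset$ or $P_c$ is unmatched, then $|D_c|$ is at most the number of incorrect nodes in $P_c$. Otherwise $|D_c|\le1.1s$, and the community matched to $P_c$ has at least $0.44s$ incorrect nodes. Hence $\sum_c|D_c|\le4e$.

**Nodes that join a wrong part.** Let $Y_c$ be the set of inliers outside $C(c)$ that join $c$, and put $y=\sum_c|Y_c|$. These nodes make at least $0.6dy$ charges, which fall into four classes.

- Charges to outliers or along inserted edges number at most $3dm+2dm$.
- Charges along background edges into $C(c)$ number at most $\eta dy$, by (E3).
- Charges along background edges into $D_c$ number at most $\eta d(y+4e)$. Indeed, (E2), (1) and $|D_c|\le1.1s$ give $e_B(Y_c,D_c)\le\eta d(|Y_c|+|D_c|)$.
- Charges along internal edges number at most $0.55dy+\eta d(y+4e)$. To see this, apply (8) to $Y_c\cap C$ and $P_c\cap C$ for each $C\ne C(c)$, and use $|P_c\cap C|\le0.55s$.

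Therefore $(0.05-3\eta)y\le5m+8\eta e$, and $y=O(u)$. Including outliers, $O(u)$ nodes join some $c$ without belonging to $C(c)$. This proves statement 2. An output part that is not strong contains at least $0.1s$ such nodes, which proves statement 3.

**Nodes that join no part.** From now on, $c$ ranges over strong parts. Put $M_c=C(c)\setminus P_c$. Then $|M_c|\le0.21s$. No part contains more of $C(c)$ than $P_c$ does, so $\sum_c|M_c|\le e$.

Let $F_c$ be the set of nodes in $P_c\cap C(c)$ that are outliers or end up full. A full inlier receives at least $2d$ charges, and at most $1.02d$ of them arrive along internal edges. The others come from outliers, from nodes of $Y_c$, or along inserted edges. There are at most $d(m+y)+2dm$ such charges in total. So $\sum_c|F_c|=O(u)$.

Let $Z_c$ be the set of inliers in $C(c)$ that join no part, and put $z=\sum_c|Z_c|$. Each of them has fewer than $0.6d$ neighbors in $(P_c\cap C(c))\setminus F_c$ in the graph $G$. Each of its other internal edges was deleted by a flip, or ends in $F_c$, or ends in $M_c$. By (E1) and (8),
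$$0.98dz\ \le\ 0.6dz+2dm+1.02d\sum_c|F_c|+0.21dz+\eta d(z+e).$$
Hence $z=O(u)$.

An inlier of $C(c)$ that joins a different part is counted in $y$. So all but $O(u)$ nodes of $V\setminus U$ join the strong part of their community.

Finally, suppose that the successor of a strong part is discarded because of its size. Then it misses at least $0.09s$ nodes of its community, or contains at least $0.09s$ other nodes. This happens for $O(u/s)$ parts and loses $O(u)$ further nodes. Statement 1 follows. ∎

## D Proof of Corollary 1

Write $\rho=n^{-b}$ with $0<b\le1$. Then $q\le n^{-b}$ and $\lambda_*=s^{-b}$. In case 3, Assumption 1 holds with $\beta=b$.

Take $t=\lceil2/\delta\rceil$ in case 1 and $t=\lceil\log n\rceil$ in case 2. In both cases, the hypothesis and $p\le1$ force $b\ge2/t$. Let $\beta$ be the largest multiple of $1/t$ strictly below $b$. Then $0<\beta<1$, $q\le n^{-\beta}$, and $s^{-\beta}\le n^{1/t}\lambda_*$.

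The factor $n^{1/t}$ is at most $n^{\delta/2}$ in case 1 and at most $3$ in case 2. So Assumption 1 holds, and Theorem 3 applies. ∎

## E The lower bound in Remark 2

Let the labels $z\in[k]^n$ be independent and uniform, and let the adversary isolate nodes $1,\dots,m$. Obtain $z'$ by resampling the labels of these nodes. Then $(G,z)$ and $(G,z')$ have the same distribution.

By (1), $s\ge c_0\log^2n$. Since $m\le n/4$, Chernoff's inequality shows that with probability at least $0.9$, every label of $z$ occurs more often outside $[m]$ than inside it. On this event, the identity is an optimal matching between $z$ and $z'$. So their expected distance under the best matching is at least $m(1-1/k)-0.1m\ge0.4m$.

The errors of any estimate with respect to $z$ and $z'$ sum to at least this distance. The two errors have equal expectations, so each expectation is at least $m/5$. ∎
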